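\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lemma}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{cor}[thm]{COROLLARY}
\theoremstyle{remark}
\newtheorem{remark}[thm]{REMARK}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\inv}{\mathcal{I}}
\newcommand{\pe}{\mathcal{P}}
\newcommand{\laa}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{1_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Infinite horizon stopping of recurrent Feller processes:\\ the critical case and a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite horizon optimal stopping of a Feller process with bounded continuous running reward, terminal reward and discount rate, the last being non-negative. Palczewski and Stettner solved this problem for ergodic processes with a quantitative rate of convergence when the running reward has negative mean, and left the case of zero mean open. We remove the sign condition and replace ergodicity with topological recurrence, which allows infinite invariant measures and more than one of them. We assume only, in addition, that the gain from one excursion out of a compact set is uniformly integrable in a suitable sense. Exactly one of three cases then occurs. In the subcritical case the value function is continuous and the first entrance to the stopping set is optimal, whatever the discounting. In the critical case the value on the recurrent set is given explicitly by a solution of the Poisson equation. Under a condition on the entrance to the recurrent set, the value is then continuous everywhere, and we determine when finite optimal stopping times exist. In the third case the value is infinite on a dense subset of the recurrent set.
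\end{abstract}

\section{Introduction}

The owner of a business or a mine collects profits and losses until she decides to sell, and then receives a lump sum. If the economy is described by a Markov process $(X_t)$ and there is no deadline, her position is worth
\begin{equation}\label{eqn:w}
w(x)=\sup_\tau\limsup_{T\to\infty}\ee^x\Big\{\int_0^{\tau\wedge T}e^{-\alpha_s}f(X_s)ds+e^{-\alpha_{\tau\wedge T}}g(X_{\tau\wedge T})\Big\},\qquad \alpha_t=\int_0^tr(X_u)du .
\end{equation}
When the interest rate $r$ is bounded away from zero, the distant future is negligible and the problem is classical. When $r$ may vanish, the long run behaviour of $(X_t)$ decides whether $w$ is finite and whether the usual stopping rules work.

Problems of this type were solved for uniformly ergodic processes by Robin \cite{Robin} and Stettner \cite{St86,St89}. Palczewski and Stettner \cite{PS14} went beyond uniform ergodicity. Their main theorem concerns Feller processes that satisfy
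\begin{description}
\item[(E)] there is a probability measure $\mu$ with $\|P_t(x,\cdot)-\mu\|_{TV}\to0$ as $t\to\infty$ for every $x$,
\end{description}
where $P_t$ is the transition kernel. It requires $\mu(f)<0$ and one of the following conditions:
\begin{description}
\item[(D)] $\|P_t(x,\cdot)-\mu\|_{TV}\le k(x)\ell(t)$, with $k$ bounded on compact sets and $\int_0^\infty\ell(t)dt<\infty$;
\item[(L)] for every $\ve>0$ and compact $K$ there is $p>0$ such that, for all large integers $n$,
\[
\sup_{x\in K}\prob^x\Big\{\Big|\int_0^ne^{-\alpha_s}\big(f(X_s)-\mu(f)\big)ds\Big|>\ve\int_0^ne^{-\alpha_s}ds\Big\}\le e^{-pn}.
\]
\end{description}
There, (D) is accompanied by moment bounds on $k(X_T)$ or, in place of the stronger bound, the strong Feller property, and (L) is imposed along every arithmetic grid of times. The theorem states that $w$ is a continuous viscosity solution of a variational inequality and identifies $\ve$-optimal stopping times. An optimal stopping time is obtained if $\alpha_\infty<\infty$ a.s. The case $\mu(r)>0$, with $f$ of arbitrary mean, is treated separately under a large deviations bound for $r$. The sequel \cite{PS16} takes $r\equiv0$, admits unbounded $g$ and relaxes the hypotheses accompanying (D), but keeps (D) and $\mu(f)<0$. A strict sign is also imposed in the ergodic stopping problems of \cite{St22}. The case $\mu(f)=0$ is called a grey area in \cite{PS14} and is left open. Explicit methods are available for one-dimensional diffusions, see \cite{LZ}.

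The purpose of this paper is to treat all signs of the mean and all non-negative discount rates together, without assuming ergodicity. Let $E$ be a separable metric space in which closed balls are compact, and let $(X_t)$ be a right-continuous time homogeneous Markov process on $E$ with infinite lifetime. Our standing assumptions are:
\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ denotes the continuous functions vanishing at infinity.
\item[(A2)] $f,g,r$ are continuous and bounded, and $r\ge0$.
\item[(R)] There is a non-empty closed set $S\subseteq E$ with $P_t(x,S)=1$ for $x\in S$, $t\ge0$, such that from every $x\in E$ the process a.s.\ visits each non-empty relatively open subset of $S$.
\item[(G)] There are a compact set $B$ and $\delta\in(0,1]$ such that $M_\rho$ is locally uniformly integrable, where
\[
\rho=\inf\{t\ge1:X_t\in B\},\qquad M_t=\sup_{u\le t}\int_0^ue^{-\alpha_s}\big(f+\delta|f|\big)(X_s)ds .
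\]
\end{description}
A random variable $\xi\ge0$ is called \emph{locally uniformly integrable} if $\sup_{x\in K}\ee^x\{\xi\ind{\xi>a}\}\to0$ as $a\to\infty$ for every compact $K$.

Assumption (R) follows from (E), with $S=\supp\mu$. It also holds for null recurrent processes such as planar Brownian motion, and for every minimal flow on a compact space, uniquely ergodic or not. Assumption (G) concerns a single excursion from $B$. It is automatic if $E$ is compact or if $f\le0$ outside a compact set. It also follows from either set of hypotheses in \cite{PS14}. Example 4 shows that it cannot be omitted. In the critical case, the behaviour of $w$ outside $S$ depends on one more condition, which is trivial when $S=E$:
\begin{description}
\item[(T)] For every compact $K$ there is $t$ such that $\inf_{x\in K}P_t(x,S)>0$.
\end{description}

Let $\inv$ be the set of non-zero $(P_t)$-invariant measures that are finite on compact sets. It is non-empty by Lemma \ref{lem:inv}. We put $\nu(f)=-\infty$ whenever $\nu(f^-)=\infty$. Let $w_T$ be the value of \eqref{eqn:w} over stopping times bounded by $T$, and define
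\[
\tau_\ve=\inf\{t\ge0:w(X_t)\le g(X_t)+\ve\},\quad\ve\ge0,\qquad\tau^*=\tau_0 .
\]
We call the problem \emph{regular} if
\begin{itemize}
\item $w$ is finite and continuous on $E$, and $w_T\to w$ uniformly on compact sets;
\item $\tau_\ve$ is $\ve$-optimal for every $\ve>0$ and every initial point;
\item $w$ is a viscosity solution of $\min(-\laa w+rw-f,\,w-g)=0$, where $\laa$ is the generator.
\end{itemize}

\begin{thm}\label{thm:main}
Assume (A1), (A2), (R) and (G). Exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] Either $r\not\equiv0$ on $S$, or $\nu(f)<0$ for all $\nu\in\inv$.
\item[(b)] $r\equiv0$ on $S$, $\nu(f)=0$ for all $\nu\in\inv$, and there is a continuous function $q:S\to\er$, bounded from below, that solves the Poisson equation
\begin{equation}\label{eqn:poisson}
q(x)=\ee^x\Big\{\int_0^tf(X_s)ds+q(X_t)\Big\},\qquad x\in S,\ t\ge0.
\end{equation}
\item[(c)] $w=\infty$ on a dense $G_\delta$ subset of $S$.
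\end{itemize}
In case (a) the problem is regular and $\tau^*$ is optimal for every $x\in E$.

In case (b) the function $q$ is unique up to an additive constant, and
\begin{equation}\label{eqn:formula}
w=q+\sup_S(g-q)\qquad\text{on }S.
\end{equation}
If in case (b) condition (T) holds too, then the problem is regular and the following are equivalent:
\begin{itemize}
\item[(1)] the set $\Gamma\subseteq S$ of maximisers of $g-q$ is reached with positive probability from every $x\in S$;
\item[(2)] for every $x\in S$ there is an a.s.\ finite optimal stopping time;
\item[(3)] $\tau^*$ is a.s.\ finite and optimal for every $x\in E$.
\end{itemize}
\end{thm}

Thus, under the standing assumptions and (T), \emph{the problem is regular if and only if $w$ is finite on $S$}. Condition (T) is the exact condition on the process for this statement to hold for all data (Remark \ref{rem:T}). For ergodic processes the three cases can be told apart explicitly.

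\begin{cor}\label{cor:main}
Assume (A1), (A2) and (E). Then (R) holds with $S=\supp\mu$. If (D) holds, then so do (G) and (T), and:
\begin{itemize}
\item if $\mu(r)>0$ or $\mu(f)<0$, case (a) occurs;
\item if $\mu(r)=\mu(f)=0$ and $q=\int_0^\infty P_tf\,dt$ is bounded from below on $S$, case (b) occurs with this $q$;
\item in all other situations $w\equiv\infty$ on $E$.
\end{itemize}
If, instead of (D), we assume (L) and $\mu(f)<0$, then (G) holds and case (a) occurs.
\end{cor}

The corollary contains Theorem 1.1 of \cite{PS14}. It dispenses with the moment bounds, the strong Feller property and the condition $\alpha_\infty<\infty$, and under (D) it settles the case $\mu(f)=0$. We do not treat the unbounded terminal rewards of \cite{PS16}, nor the uniqueness of viscosity solutions.

When a bounded solution of \eqref{eqn:poisson} is given in advance, formula \eqref{eqn:formula} is a routine consequence of optional sampling and recurrence. The main point of case (b) is that finiteness of $w$ \emph{produces} a continuous solution, with no mixing or smoothing assumption. This step (Lemma \ref{lem:rigid}) is a one-sided, non-compact relative of the Gottschalk--Hedlund theorem \cite{GH}. That theorem was extended to irreducible Markov operators on compact spaces by Kornfeld and Lin \cite{KL}, and a one-sided deterministic version can be found in \cite{ST}. From this circle of ideas we take the use of semicontinuity together with minimality. We also borrow Neveu's sampling of a recurrent process at a state-dependent rate \cite{Neveu}, a duality argument familiar in ergodic optimisation \cite{Jenk}, and the self-improvement of integrability behind Gehring's lemma \cite{Geh}.

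Section \ref{sec:cycles} divides trajectories into cycles. Section \ref{sec:criterion} gives a criterion for continuity and optimality, which is verified in case (a) in Section \ref{sec:sub} and in case (b) in Section \ref{sec:crit}. The variational inequality is treated in Section \ref{sec:VI}. Section \ref{sec:ergodic} proves Corollary \ref{cor:main}, and Section \ref{sec:ex} contains examples.

\section{Cycles of a recurrent process}\label{sec:cycles}

The standing assumptions are in force in Sections \ref{sec:cycles}--\ref{sec:VI}, but (G) is not used before Lemma \ref{lem:M}. We write $\|\cdot\|$ for the supremum norm, $\theta_t$ for the shift, $D_C=\inf\{t\ge0:X_t\in C\}$, and
\[
I_t=\int_0^te^{-\alpha_s}f(X_s)ds,\qquad A_t=\int_0^te^{-\alpha_s}|f(X_s)|ds,
\]
\[
Y_t=I_t+e^{-\alpha_t}g(X_t),\qquad Z_t=I_t+e^{-\alpha_t}w(X_t).
\]
Note that $I_t+\delta A_t\le M_t$ and $0\le M_{s+t}\le M_s+M_t\circ\theta_s$.

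\subsection{Finite horizon}

By (A1) we may take $(X_t)$ to be c\`adl\`ag, strong Markov and quasi left-continuous. We use two known facts.
\begin{description}
\item[(K1)] The law $\prob^x$ on the Skorokhod space is weakly continuous in $x$ \cite[Theorem 4.2.5]{EK}, and there are no fixed times of discontinuity. Hence, for fixed $t$ and bounded continuous $\phi$, the joint law of $X_t$, $\alpha_t$, $I_t$, $M_t$, $\int_0^t\phi(X_s)ds$ and $\sup_{s\le t}\phi(X_s)$ is weakly continuous in $x$.
\item[(K2)] The function $(T,x)\mapsto w_T(x)$ is continuous. The process $Z^T_t=I_t+e^{-\alpha_t}w_{T-t}(X_t)$, $t\le T$, is a bounded right-continuous supermartingale. It is a martingale up to the optimal time $\sigma_T=\inf\{t\le T:w_{T-t}(X_t)=g(X_t)\}$. See \cite[Corollary 3.6]{PS10}, applied to the Feller process $(X_t,\alpha_t)$, and \cite[Section 2]{PeSh}.
\end{description}
Since $w_T\uparrow w$, the function $w$ is lower semicontinuous with values in $[-\|g\|,\infty]$. Monotone convergence gives
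\begin{equation}\label{eqn:super}
\ee^x\{Z_{\sigma'}\}\le\ee^x\{Z_\sigma\}\le w(x)\qquad\text{for bounded stopping times }\sigma\le\sigma'.
\end{equation}
Moreover, as observed in \cite{PS14},
\begin{equation}\label{eqn:sigma}
\sigma_T\uparrow\tau^*\quad\text{a.s.\ as }T\to\infty .
\end{equation}
Indeed, $g\le w_T\le w_{T'}\le w$ for $T\le T'$, so $\sigma_T$ increases to some $\sigma\le\tau^*$. On $\{\sigma<\infty\}$, quasi left-continuity gives $g(X_\sigma)=\lim_Tw_{T-\sigma_T}(X_{\sigma_T})\ge w_u(X_\sigma)$ for every $u$. Hence $\tau^*\le\sigma$.

\subsection{Sampling at a state-dependent rate}

\begin{lemma}\label{lem:occ}
Let $\phi\ge0$ be continuous and bounded, with $\phi\not\equiv0$ on $S$. Then $\int_0^\infty\phi(X_s)ds=\infty$ $\prob^x$-a.s.\ for all $x\in E$, and $\ee^x\{\exp(-\int_0^T\phi(X_s)ds)\}\to0$ uniformly on compact sets.
\end{lemma}
\begin{proof}
By (K1), $u(x)=\ee^x\{\exp(-\int_0^\infty\phi(X_s)ds)\}$ is a decreasing limit of continuous functions, so it is upper semicontinuous. If $x_0\in S$ and $\phi(x_0)>0$, then $u(x_0)<1$. Hence $u\le\kappa<1$ on a closed ball $C$ centred at $x_0$. The times $\eta_n=n+D_C\circ\theta_n$ are finite by (R), and
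\[
u(x)\le\kappa\,\ee^x\Big\{\exp\Big(-\int_0^{\eta_n}\phi(X_s)ds\Big)\Big\}\to\kappa u(x).
\]
So $u\equiv0$. The second assertion follows from Dini's theorem.
\end{proof}

Fix a continuous $h:E\to[0,1]$ with compact support $K_0$, such that $h=1$ on $B$ and $h\not\equiv0$ on $S$. Let $S_h$ be the closure of $S\cap\{h>0\}$. Any given compact subset of $S$ lies in $S_h$ for a suitable choice of $h$.

Put $H_t=\int_0^th(X_s)ds$ and $N_t=\Pi_{H_t}$, where $\Pi$ is an independent Poisson process of rate one. The pair $(X,N)$ is a Feller process. From now on we use its usual filtration $(\ef_t)$, and $\theta_t$ restarts $N$ from zero. The process $Z^T$ remains a supermartingale in this filtration. Therefore $w_T$ and $w$ are unchanged, and (K2) and \eqref{eqn:super} remain valid.

Let $\zeta_0=0$, and let $\zeta=\zeta_1<\zeta_2<\dots$ be the jump times of $N$. They are finite by Lemma \ref{lem:occ}, and $N_t\le\Pi_t$. Given $X$, the time $\zeta$ has density $h(X_t)e^{-H_t}$. In particular, $h(X_{\zeta_n})>0$ a.s.\ for $n\ge1$. By (K1) and Dini's theorem,
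\begin{equation}\label{eqn:tight}
\prob^x\{\zeta_n>T\}\to0\quad\text{as $T\to\infty$, uniformly on compact sets.}
\end{equation}
For bounded continuous $\Phi$, the function
\begin{equation}\label{eqn:cont}
x\mapsto\ee^x\{\Phi(\zeta,X_\zeta,\alpha_\zeta,I_\zeta,M_\zeta)\}=\int_0^\infty\ee^x\{h(X_t)e^{-H_t}\Phi(t,X_t,\alpha_t,I_t,M_t)\}dt
\end{equation}
is continuous, by (K1) and \eqref{eqn:tight}. So the kernels
\[
Q\phi(x)=\ee^x\{\phi(X_\zeta)\},\qquad Q_r\phi(x)=\ee^x\{e^{-\alpha_\zeta}\phi(X_\zeta)\}
\]
map $C(K_0)$ into continuous functions.

\begin{lemma}\label{lem:max}
For $x\in S$ the support of $Q(x,\cdot)$ is $S_h$. If $d$ is bounded and upper semicontinuous on $S_h$, and $d\le Qd$ there, then $d$ is constant.
\end{lemma}
\begin{proof}
Clearly $Q(x,S_h)=1$. If $\phi\ge0$ is continuous and $h\phi\not\equiv0$ on $S$, then $Q\phi(x)=\ee^x\{\int_0^\infty e^{-H_t}(h\phi)(X_t)dt\}>0$ by Lemma \ref{lem:occ}. This identifies the support. If $d$ attains its maximum at $x_0$, the closed set $\{d=d(x_0)\}$ has full $Q(x_0,\cdot)$-measure, so it equals $S_h$.
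\end{proof}

\begin{lemma}\label{lem:sum}
Let $\xi\ge0$ be locally uniformly integrable and let $K$ be compact. Let $\eta_n$ be stopping times and $G_n\in\ef_{\eta_n}$ events on which $\eta_n<\infty$ and $X_{\eta_n}\in K$. If $\sum_n\sup_x\prob^x\{G_n\}<\infty$, then $\xi+\sum_n1_{G_n}\,\xi\circ\theta_{\eta_n}$ is locally uniformly integrable.
\end{lemma}
\begin{proof}
By the strong Markov property, each term of the series is uniformly integrable, uniformly in $x$. The expectation of the $n$-th term is at most $\prob^x\{G_n\}\sup_{y\in K}\ee^y\{\xi\}$. So the series converges in $L^1(\prob^x)$ uniformly in $x$.
\end{proof}

\begin{lemma}\label{lem:M}
For every $n$, the variable $M_{\zeta_n}$ is locally uniformly integrable.
\end{lemma}
\begin{proof}
Let $\rho_1=\rho$ and $\rho_{k+1}=\rho_k+\rho\circ\theta_{\rho_k}$. Since $h=1$ on the compact set $B$, we have $\kappa=\sup_{y\in B}\ee^y\{e^{-H_1}\}<1$. As $\rho\ge1$, the strong Markov property gives $\prob^x\{\rho_k<\zeta\}\le\kappa^{k-1}$. Now apply Lemma \ref{lem:sum} to
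\[
M_\zeta\le M_\rho+\sum_{k\ge1}\ind{\rho_k<\zeta}M_\rho\circ\theta_{\rho_k},\qquad\text{and then to}\qquad M_{\zeta_n}\le\sum_{k=0}^{n-1}M_\zeta\circ\theta_{\zeta_k}.\qedhere
\]
\end{proof}

Define the mean reward of a cycle and its upper approximations by
\[
F(x)=\ee^x\{I_\zeta\}\in[-\infty,\infty),\qquad V_m=\max(I_\zeta,-m)+(M_\zeta-m)^+,\qquad F_m(x)=\ee^x\{V_m\},\quad m>0.
\]
Since $-m\le V_m\le2M_\zeta$, Lemma \ref{lem:M} and \eqref{eqn:cont} show that $F_m$ is continuous. As $F_m\downarrow F$, the function $F$ is upper semicontinuous. We also have
\begin{equation}\label{eqn:FA}
F(x)+\delta\,\ee^x\{A_\zeta\}\le\ee^x\{M_\zeta\}\ \text{ if }F(x)>-\infty,
\end{equation}
because $\delta A_\zeta\le M_\zeta-I_\zeta$.

\subsection{Invariant measures}

Let $\pe$ be the set of $Q$-invariant probability measures on $K_0$. It is non-empty, since $Q$ is a Feller kernel on a compact set. For a probability measure $\pi$, put
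\[
\nu_\pi(\phi)=\ee^\pi\Big\{\int_0^\zeta\phi(X_s)ds\Big\}=\ee^\pi\Big\{\int_0^\infty e^{-H_s}\phi(X_s)ds\Big\},
\]
so that $h\,\nu_\pi=\pi Q$. The following correspondence is classical for Harris processes. We prove it under our assumptions.

\begin{lemma}\label{lem:inv}
Every $\pi\in\pe$ has support $S_h$, and $\inv=\{c\,\nu_\pi:c>0,\ \pi\in\pe\}$. If $\nu\in\inv$ and $\phi$ is as in Lemma \ref{lem:occ}, then $\nu(\phi)>0$. If $r\equiv0$ on $S$, then $\nu_\pi(f)=\pi(F)$ for $\pi\in\pe$.
\end{lemma}
\begin{proof}
Let $\pi\in\pe$. The process enters $S$ in finite time and stays there, so $\pi(S)=\lim_n\prob^\pi\{X_{\zeta_n}\in S\}=1$. Lemma \ref{lem:max} then gives $\supp\pi=S_h$.

For compact $K$, choose $T$ such that $\prob^y\{\zeta\le T\}\ge1/2$ on $K$. Then
\[
\nu_\pi(K)\le2\int_0^\infty\prob^\pi\{s<\zeta\le s+T\}ds\le2T.
\]
For bounded $\phi\ge0$, the integrals of $\phi(X_s)$ over $[0,t]$ and over $[\zeta,\zeta+t]$ have the same finite $\prob^\pi$-expectation. Therefore $\nu_\pi(P_t\phi)=\ee^\pi\{\int_t^{\zeta+t}\phi(X_s)ds\}=\nu_\pi(\phi)$, and $\nu_\pi\in\inv$.

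Let $\nu\in\inv$ and let $\phi$ be as in Lemma \ref{lem:occ}. Then $\int_0^\infty\nu(P_t\phi)dt=\infty$, so $\nu(\phi)>0$. In particular, we may normalise $\nu$ so that $\pi=h\nu$ is a probability measure. Multiply the inequality $1\ge\int_0^th(X_s)e^{-(H_t-H_s)}ds$ by $\psi(X_t)\ge0$ and integrate with respect to $\prob^\nu$. By invariance,
\[
\nu(\psi)\ge\ee^\pi\Big\{\int_0^te^{-H_s}\psi(X_s)ds\Big\}.
\]
Hence $\nu\ge\nu_\pi$. Multiplying by $h$ gives $\pi\ge\pi Q$, so $\pi\in\pe$. The measure $\nu-\nu_\pi$ is invariant and integrates $h$ to zero, so it vanishes.

Finally, let $r\equiv0$ on $S$ and $\pi\in\pe$. Then $\nu_\pi(|f|)=\ee^\pi\{A_\zeta\}$. If this is finite, $\nu_\pi(f)=\pi(F)$ by Fubini's theorem. Otherwise $I_\zeta\le M_\zeta-\delta A_\zeta$ gives $\pi(F)=-\infty$, and $\nu_\pi(f^-)\ge\ee^\pi\{I_\zeta^-\}=\infty$.
\end{proof}

\subsection{Accessible sets}

A closed set $C\subseteq S$ is \emph{accessible} if $\prob^x\{D_C<\infty\}>0$ for all $x\in S$. By (R), closed sets with non-empty interior in $S$ are accessible.

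\begin{lemma}\label{lem:hit}
If $C$ is accessible, then $\ee^x\{N_{D_C}\}$ is bounded on $S$. Under (T) it is bounded on $E$.
\end{lemma}
\begin{proof}
Let $\phi_j=(1-j\dist(\cdot,C))^+$. The continuous functions $\ee^x\{\sup_{t\le T}\phi_j(X_t)\}$ decrease to $\prob^x\{\inf_{t\le T}\dist(X_t,C)=0\}$, which equals $\prob^x\{D_C\le T\}$ by quasi left-continuity. So the sets $\{x\in S:\prob^x\{D_C\le j\}\ge1/j\}$, $j\ge1$, are closed, and they cover $S$. By Baire's theorem, one of them contains a non-empty relatively open set $U\subseteq S$.

Apply Lemma \ref{lem:occ} to a function $\phi$ with $S\cap\supp\phi\subseteq U$, and use the strong Markov property at $D_{\supp\phi}$. This yields $T$ and $p>0$ such that $\prob^x\{D_C\le T\}\ge p$ on $S\cap K_0$. Consequently,
\[
p_n:=\sup_{x\in S\cap K_0}\prob^x\{\zeta_n\le D_C\}\le1-p+\prob\{\Pi_T\ge n\}<1
\]
for large $n$. The sequence $(p_n)$ is submultiplicative, hence summable. For $x\in S$ we get $\ee^x\{N_{D_C}\}=\sum_{n\ge1}\prob^x\{\zeta_n\le D_C\}\le\sum_{n\ge0}p_n$.

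Under (T), the last argument applies with $S$ in place of $C$ and $K_0$ in place of $S\cap K_0$. It bounds $\ee^x\{N_{D_S}\}$ on $E$. It remains to note that $N_{D_C}=N_{D_S}+N_{D_C}\circ\theta_{D_S}$.
\end{proof}

\section{Optimal stopping times and continuity of the value function}\label{sec:criterion}

Nearly optimal stopping times may have infinite expectation in our setting, so we count cycles instead of time. For $\ve\ge0$ put
\[
b^\ve_n(x)=\ee^x\big\{\ind{\zeta_n<\tau_\ve}e^{-\alpha_{\zeta_n}}\big\}.
\]

\begin{prop}\label{prop:crit}
Let $\ve\ge0$. Assume that $w$ is bounded on $K_0$ and that $\sum_{n\ge1}b_n^\ve$ is bounded on compact sets. Then $w$ is finite, $\tau_\ve$ is $\ve$-optimal for every $x\in E$, and for every compact $K$
\begin{equation}\label{eqn:unif}
\limsup_{T\to\infty}\,\sup_K\,(w-w_T)\le\ve .
\end{equation}
\end{prop}
\begin{proof}
Fix $n\ge1$ and a compact set $K$. Put $c=\sup_{K_0}(w-g)$, $\eta=\tau_\ve\wedge\zeta_n$ and $\eta_T=\eta\wedge\sigma_T$. By \eqref{eqn:sigma}, $\eta_T\uparrow\eta<\infty$. At least one of the events $\{\eta_T=\sigma_T\}$, $\{\eta_T=\tau_\ve\}$, $\{\eta_T=\zeta_n<\tau_\ve\}$ occurs, and on each of them
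\begin{equation}\label{eqn:ZY}
Z^T_{\eta_T}\le Y_{\eta_T}+\ve+c\,\ind{\zeta_n<\tau_\ve}e^{-\alpha_{\zeta_n}}.
\end{equation}

\emph{Step 1: $A_\eta$ is locally uniformly integrable.} Write $\xi=A_{\eta_T}$. For $a\ge0$ let $\beta=\inf\{t:A_t\ge a\}$, so that $\{\xi\ge a\}=\{\beta\le\eta_T\}\in\ef_{\beta\wedge\eta_T}$. On this event $Z^T_\beta\ge Y_\beta\ge-a-\|g\|$. Since $Z^T$ is a martingale up to $\eta_T$,
\[
\ee^x\{\ind{\xi\ge a}Z^T_{\eta_T}\}\ge-(a+\|g\|)\,\prob^x\{\xi\ge a\}.
\]
On the other hand, \eqref{eqn:ZY} gives $Z^T_{\eta_T}\le M_{\zeta_n}-\delta\xi+\|g\|+\ve+c$. With $W=M_{\zeta_n}+2\|g\|+\ve+c$ we obtain
\begin{equation}\label{eqn:gehring}
\delta\,\ee^x\{\xi\ind{\xi\ge a}\}\le a\,\prob^x\{\xi\ge a\}+\ee^x\{W\ind{\xi\ge a}\}.
\end{equation}
Taking $a=0$ gives $\ee^x\{\xi\}\le c_K:=\delta^{-1}\sup_{y\in K}\ee^y\{W\}$ for $x\in K$.

Let $R>1$. Since $\int_R^{R^2}\prob^x\{\xi\ge a\}da\le c_K$, some $a\in[R,R^2]$ satisfies $a\,\prob^x\{\xi\ge a\}\le c_K/\log R$. For this $a$, inequality \eqref{eqn:gehring} implies
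\[
\delta\,\ee^x\{(\xi-R^2)^+\}\le\frac{c_K}{\log R}+\ee^x\{W\ind{\xi\ge R}\}.
\]
We have $\prob^x\{\xi\ge R\}\le c_K/R$, and $W$ is locally uniformly integrable by Lemma \ref{lem:M}. So the right-hand side tends to zero as $R\to\infty$, uniformly in $x\in K$ and $T$. Letting $T\to\infty$ on the left, by monotone convergence, proves the claim.

\emph{Step 2: approximation by finite horizons.} Take expectations in \eqref{eqn:ZY}. The left-hand side becomes $w_T(x)$. By quasi left-continuity $Y_{\eta_T}\to Y_\eta$, and $|Y_{\eta_T}|\le A_\eta+\|g\|$. Hence
\begin{equation}\label{eqn:eta}
w(x)\le\ee^x\{Y_{\tau_\ve\wedge\zeta_n}\}+\ve+c\,b_n^\ve(x)<\infty .
\end{equation}
Furthermore,
\[
w_T(x)\ge\ee^x\{Y_{\eta\wedge T}\}\ge\ee^x\{Y_\eta\}-\ee^x\{(A_\eta+2\|g\|)\ind{\zeta_n>T}\}.
\]
The last term tends to zero uniformly on $K$, by Step 1 and \eqref{eqn:tight}. Thus the left-hand side of \eqref{eqn:unif} is at most $\ve+c\sup_Kb_n^\ve$. The sequence $(b^\ve_n)$ is non-increasing, so $b_n^\ve\le n^{-1}\sum_{j\ge1}b^\ve_j\to0$ uniformly on $K$. This proves \eqref{eqn:unif}.

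\emph{Step 3: $\ve$-optimality.} By the strong Markov property and Step 1 with $n=1$,
\[
\ee^x\{A_{\tau_\ve}\}\le\ee^x\{A_{\tau_\ve\wedge\zeta}\}+\sum_{n\ge1}b_n^\ve(x)\sup_{y\in K_0}\ee^y\{A_{\tau_\ve\wedge\zeta}\}<\infty .
\]
Since $b^\ve_n(x)\to0$, we also have $\alpha_\infty=\infty$ a.s.\ on $\{\tau_\ve=\infty\}$. Therefore $Y_{\tau_\ve\wedge t}$ converges a.s.\ as $t\to\infty$, and it is dominated by $A_{\tau_\ve}+\|g\|$. It follows that $\ee^x\{Y_{\tau_\ve\wedge T}\}$ and $\ee^x\{Y_{\tau_\ve\wedge\zeta_n}\}$ have a common limit. By \eqref{eqn:eta}, this limit is at least $w(x)-\ve$.
\end{proof}

If \eqref{eqn:unif} holds for all $\ve>0$, then $w_T\to w$ uniformly on compact sets, and $w$ is continuous.

\section{The subcritical case}\label{sec:sub}

Both alternatives in case (a) lead to the same drift inequality.

\begin{lemma}\label{lem:drift}
In case (a) there are $m,c>0$ and a non-negative $u\in C(K_0)$ such that $F_m+c+Q_ru\le u$ on $K_0$.
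\end{lemma}
\begin{proof}
Let $\pe_r$ be the set of probability measures $\pi$ on $K_0$ with $\pi Q_r=\pi$. It is weakly compact, and may be empty. If $\pi\in\pe_r$, then $\alpha_\zeta=0$ $\prob^\pi$-a.s., so $\pi\in\pe$ and $\nu_\pi(r)=0$. By Lemma \ref{lem:inv}, $r\equiv0$ on $S$, and then (a) gives $\pi(F)=\nu_\pi(f)<0$. The open sets $\{\pi:\pi(F_m)<0\}$ therefore increase with $m$ and cover $\pe_r$. By compactness, there are $m,c>0$ with $\pi(F_m)\le-2c$ on $\pe_r$.

Consider the convex cone $\mathcal K=\{u-Q_ru-v:\ u,v\in C(K_0),\ u,v\ge0\}$. Suppose that $F_m+2c$ is not in its closure. The Hahn--Banach theorem gives a signed measure $\pi$ on $K_0$ with $\pi\le0$ on $\mathcal K$ and $\pi(F_m+2c)>0$. The first property implies $\pi\ge0$ and $\pi\le\pi Q_r$. Since $Q_r1\le1$, we get $\pi=\pi Q_r$. After normalisation this contradicts the choice of $m$ and $c$. Hence $F_m+2c$ is within distance $c$ of an element of $\mathcal K$, which gives the required $u$.
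\end{proof}

\begin{prop}\label{prop:sub}
In case (a) the assumptions of Proposition \ref{prop:crit} hold for every $\ve\ge0$.
\end{prop}
\begin{proof}
Let $\sigma$ be a bounded stopping time and put $a_n=\ind{\zeta_n\le\sigma}e^{-\alpha_{\zeta_n}}$. Split $[0,\sigma]$ into complete cycles and one incomplete cycle. On the complete cycles use $I_\zeta\le V_m$, and on the last one use $M_\zeta\le V_m+2m$. This gives
\[
I_\sigma\le2m+\sum_{n\ge0}a_n\,V_m\circ\theta_{\zeta_n}.
\]
Since $\sum_na_n\le1+N_\sigma$ is integrable, we may take expectations term by term:
\[
\ee^x\{I_\sigma\}\le2m+F_m(x)+\sum_{n\ge1}\ee^x\{a_nF_m(X_{\zeta_n})\}.
\]
Put $u_n=\ee^x\{a_nu(X_{\zeta_n})\}$ for $n\ge1$. As $u\ge0$, we have $\ee^x\{a_nQ_ru(X_{\zeta_n})\}\ge u_{n+1}$. By Lemma \ref{lem:drift}, the $n$-th term of the series is at most $u_n-u_{n+1}-c\,\ee^x\{a_n\}$. Therefore
\begin{equation}\label{eqn:count}
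\ee^x\{I_\sigma\}+c\sum_{n\ge1}\ee^x\{a_n\}\le2m+F_m(x)+\|u\| .
\end{equation}
In particular, $w$ is bounded on compact sets.

Now take $\sigma=\sigma_T$. By optimality, $\ee^x\{I_{\sigma_T}\}\ge-2\|g\|$. Letting $T\to\infty$ in \eqref{eqn:count} and using \eqref{eqn:sigma}, we obtain
\[
c\sum_{n\ge1}b^0_n(x)\le2m+F_m(x)+\|u\|+2\|g\|.
\]
The right-hand side is continuous in $x$, and $b_n^\ve\le b_n^0$.
\end{proof}

\section{The critical case}\label{sec:crit}

We first show that a bound for $w$ on an accessible set spreads to all compact subsets of $S$.

\begin{lemma}\label{lem:locbdd}
If $w$ is bounded on an accessible set $C$, then it is bounded on compact subsets of $S$. Under (T) it is then bounded on compact subsets of $E$.
\end{lemma}
\begin{proof}
Let $c\ge\|g\|$ be a bound for $w$ on $C$, and let $\sigma=\sigma_T\wedge D_C$. By (K2), $w_T(x)=\ee^x\{Z^T_\sigma\}\le\ee^x\{I_\sigma\}+c$. Moreover, $I_\sigma\le\sum_{n\ge0}\ind{\zeta_n\le D_C}M_\zeta\circ\theta_{\zeta_n}$. Hence
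\[
w(x)\le c+\ee^x\{M_\zeta\}+\ee^x\{N_{D_C}\}\sup_{y\in K_0}\ee^y\{M_\zeta\},
\]
and Lemmas \ref{lem:M} and \ref{lem:hit} apply.
\end{proof}

The next lemma passes from an identity over one cycle to an identity at a fixed time.

\begin{lemma}\label{lem:wald}
Let $r\equiv0$ on $S$, and let $v$ be a bounded Borel function on $S_h$ with $v=F+Qv$ on $S_h$. Then $v(x)=\ee^x\{I_t+(F+Qv)(X_t)\}$ for $x\in S_h$ and $t\ge0$.
\end{lemma}
\begin{proof}
The function $F=v-Qv$ is bounded on $S_h$, and by \eqref{eqn:FA} so is $\ee^y\{A_\zeta\}$. Hence, under $\prob^x$, the sequence $U_n=I_{\zeta_n}+v(X_{\zeta_n})$ is an $(\ef_{\zeta_n})$-martingale, and the variables $\ee^x\{|U_{n+1}-U_n|\,|\,\ef_{\zeta_n}\}$ are bounded by a constant. The index $N_t+1$ is an integrable stopping time for $(\ef_{\zeta_n})$. By optional stopping, $U_{N_t+1}$ is integrable with mean $v(x)$. Since $\zeta_{N_t+1}=t+\zeta\circ\theta_t$, the Markov property at time $t$ gives the result.
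\end{proof}

We now show that outside case (a) a locally bounded supersolution must be a continuous solution.

\begin{lemma}\label{lem:rigid}
Assume that (a) fails. Let $v:S\to\er$ be lower semicontinuous, bounded from below and bounded on compact sets. Assume that, for every choice of $h$,
\begin{equation}\label{eqn:supersol}
v(x)\ge\ee^x\{I_\sigma+v(X_\sigma)\}\qquad\text{for $x\in S$ and all bounded stopping times $\sigma$.}
\end{equation}
Then $v$ is continuous, solves \eqref{eqn:poisson}, and satisfies $v=F+Qv$ on $S_h$. Moreover, $\nu(f)=0$ for all $\nu\in\inv$, and any two such functions $v$ differ by a constant.
\end{lemma}
\begin{proof}
Since (a) fails, $r\equiv0$ on $S$, and by Lemma \ref{lem:inv} there is $\pi\in\pe$ with $\pi(F)\ge0$. We claim that
\begin{equation}\label{eqn:vF}
v\ge F+Qv\qquad\text{on }S.
\end{equation}
This is trivial where $F=-\infty$. Elsewhere $A_\zeta$ is integrable by \eqref{eqn:FA}, and the claim follows from \eqref{eqn:supersol} with $\sigma=\zeta\wedge T$, dominated convergence and Fatou's lemma. As $\pi(v-Qv)=0$ and $\pi(F)\ge0$, equality holds in \eqref{eqn:vF} $\pi$-a.e.

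For $x\in S_h$ define
\[
\bar v(x)=\inf_U\ \pi\text{-}\operatorname*{ess\,sup}_U v,
\]
where $U$ runs through the neighbourhoods of $x$ in $S_h$. The function $\bar v$ is bounded and upper semicontinuous. Since $v$ is lower semicontinuous and $\supp\pi=S_h$, we have $\bar v\ge v$ everywhere on $S_h$. Equality holds at the continuity points of $v|_{S_h}$.

It follows that $v\le F+Q\bar v$ $\pi$-a.e. The right-hand side is upper semicontinuous on $S_h$, because $Q$ is a Feller kernel. By the definition of $\bar v$,
\begin{equation}\label{eqn:vbar}
\bar v\le F+Q\bar v\qquad\text{everywhere on }S_h.
\end{equation}
In particular, $F$ is finite on $S_h$. Subtracting \eqref{eqn:vF} from \eqref{eqn:vbar} shows that the upper semicontinuous function $d=\bar v-v$ satisfies $d\le Qd$. By Lemma \ref{lem:max}, $d$ is constant. A bounded semicontinuous function on a compact metric space has a point of continuity, so $d\equiv0$. Thus $v$ is continuous on $S_h$ and $v=F+Qv$ there.

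Integrating this identity against an arbitrary element of $\pe$ and using Lemma \ref{lem:inv}, we get $\nu(f)=0$ for all $\nu\in\inv$. For $x\in S_h$, relations \eqref{eqn:supersol}, \eqref{eqn:vF} and Lemma \ref{lem:wald} give
\[
v(x)\ge\ee^x\{I_t+v(X_t)\}\ge\ee^x\{I_t+(F+Qv)(X_t)\}=v(x).
\]
If $v'$ is another function as in the statement, then $v-v'=Q(v-v')$ on $S_h$, so $v-v'$ is constant on $S_h$ by Lemma \ref{lem:max}. Finally, $S_h$ can be made to contain any compact subset of $S$. Hence continuity, equation \eqref{eqn:poisson} and uniqueness hold on all of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The viscosity property follows from the other assertions by Proposition \ref{prop:visc} below, so we do not mention it again.

The assertions in case (a) follow from Propositions \ref{prop:crit} and \ref{prop:sub}. In particular, (a) excludes (c). Cases (a) and (b) exclude each other because $\inv\ne\emptyset$. In case (b), $I_t+q(X_t)$ is a right-continuous $\prob^x$-martingale for $x\in S$. Optional sampling gives
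\begin{equation}\label{eqn:upper}
w\le q+\sup_S(g-q)<\infty\qquad\text{on }S,
\end{equation}
so (b) excludes (c).

Suppose that neither (a) nor (c) holds. The set $S\cap\{w=\infty\}$ is a $G_\delta$, so it is not dense in $S$. The closed sets $S\cap\{w\le j\}$, $j\ge1$, therefore cover a non-empty open subset of $S$. By Baire's theorem one of them has non-empty interior in $S$, and is accessible. By Lemma \ref{lem:locbdd} and \eqref{eqn:super}, Lemma \ref{lem:rigid} applies to $w|_S$. This yields (b), and the trichotomy is proved.

Assume (b). Lemma \ref{lem:rigid} applies to $w|_S$ and to every $q$ as in (b). So $q$ is unique up to a constant, and $w=q+c$ on $S$ for some $c\in\er$. From $w\ge g$ and \eqref{eqn:upper} we get $c=\sup_S(g-q)$. This is \eqref{eqn:formula}.

Assume (T) as well, and put
\[
C_\ve=S\cap\{w\le g+\ve\}=\{x\in S:g(x)-q(x)\ge c-\ve\}.
\]
For $\ve>0$ this closed set has non-empty interior in $S$, so it is accessible. Since $w\le\|g\|+\ve$ on $C_\ve$, Lemma \ref{lem:locbdd} shows that $w$ is bounded on $K_0$. Since $\tau_\ve\le D_{C_\ve}$, the series $\sum_nb^\ve_n(x)\le\ee^x\{N_{D_{C_\ve}}\}$ is bounded by Lemma \ref{lem:hit}. Proposition \ref{prop:crit} now gives regularity.

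Under (1) the set $C_0=\Gamma$ is accessible, and the same argument applies with $\ve=0$. It also gives $\tau^*\le D_\Gamma<\infty$ a.s. So (1) implies (3), and (3) trivially implies (2). Finally, let $\tau$ be a finite optimal stopping time for $x\in S$. By the martingale property,
\[
\ee^x\{Y_{\tau\wedge T}\}=w(x)-\ee^x\{(w-g)(X_{\tau\wedge T})\}.
\]
Optimality and Fatou's lemma give $\ee^x\{(w-g)(X_\tau)\}=0$. Hence $X_\tau\in\Gamma$ a.s., and (2) implies (1).
\end{proof}

\begin{remark}\label{rem:T}
If (A1) and (R) hold and (T) fails, then there are data satisfying (A2), (G) and (b) for which the problem is not regular.

To see this, let $\mathcal B$ be the Banach space of bounded continuous functions vanishing on $S$. For $\phi\in\mathcal B$ take $f=h|\phi|$ and $g=r=0$. Then (G) holds by Lemma \ref{lem:G} below, and (b) holds with $q=0$. Suppose that each resulting $w$ is bounded on a given compact set $K$. Then the linear functionals
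\[
\phi\mapsto\ee^x\Big\{\int_0^T(h\phi)(X_s)ds\Big\},\qquad x\in K,\ T>0,
\]
are pointwise bounded on $\mathcal B$. Their norms are $\ee^x\{H_{T\wedge D_S}\}=\ee^x\{N_{T\wedge D_S}\}$. By the Banach--Steinhaus theorem, $\ee^x\{N_{D_S}\}$ is bounded on $K$. Now the inequality $\prob^x\{D_S>t\}\le\prob^x\{\zeta_n>t\}+\ee^x\{N_{D_S}\}/n$ and \eqref{eqn:tight} give (T) for $K$.
\end{remark}

\section{Variational characterisation of the value function}\label{sec:VI}

A \emph{test function} is a continuous $\psi:E\to\er$, together with a continuous function $\laa\psi$, such that $\psi(X_t)-\int_0^t\laa\psi(X_s)ds$ is a local martingale under every $\prob^x$. This class contains the domain of the generator, which is the class used in \cite{PS14}. The function $w$ is a \emph{viscosity solution} if
\[
\min\big(-\laa\psi(x)+r(x)\psi(x)-f(x),\ w(x)-g(x)\big)
\]
is non-negative whenever $\psi\le w$ and $\psi(x)=w(x)$, and non-positive whenever $\psi\ge w$ and $\psi(x)=w(x)$. The proof below follows the usual lines, cf.\ \cite[Section 4]{PS14}.

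\begin{prop}\label{prop:visc}
If $w$ is finite and continuous, and $\tau_\ve$ is $\ve$-optimal for all $\ve>0$ and $x\in E$, then $w$ is a viscosity solution.
\end{prop}
\begin{proof}
Let $\psi(x)=w(x)$ and put $\chi=\laa\psi-r\psi+f$. The process
\[
I_t+e^{-\alpha_t}\psi(X_t)-\int_0^te^{-\alpha_s}\chi(X_s)ds
\]
is a local martingale. Suppose that $\chi(x)\ne0$. Choose a bounded stopping time $\sigma$ with $\prob^x\{\sigma>0\}>0$ that reduces this local martingale and satisfies $|\chi(X_s)-\chi(x)|\le|\chi(x)|/2$ for $s<\sigma$. Then
\[
\Delta=\ee^x\{I_\sigma+e^{-\alpha_\sigma}\psi(X_\sigma)\}-w(x)
\]
is non-zero and has the sign of $\chi(x)$.

If $\psi\le w$, then $\Delta\le0$ by \eqref{eqn:super}, so $\chi(x)<0$. Together with $w\ge g$, this proves the first inequality.

Let $\psi\ge w$. We may assume that $w(x)>g(x)+\ve_0$ for some $\ve_0>0$. Then $\tau_{\ve_0}>0$ a.s., and we may take $\sigma\le\tau_{\ve_0}$. For $0<\ve<\ve_0$, inequality \eqref{eqn:super} gives
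\[
w(x)-\ve\le\limsup_{T\to\infty}\ee^x\{Z_{\tau_\ve\wedge T}\}\le\ee^x\{Z_\sigma\}.
\]
Hence $\Delta\ge0$ and $\chi(x)>0$, which proves the second inequality.
\end{proof}

\section{Sufficient conditions and ergodic processes}\label{sec:ergodic}

In this section the standing assumptions are only (A1) and (A2).

\begin{lemma}\label{lem:G}
Each of the following conditions implies (G):
\begin{itemize}
\item[(i)] $f\le0$ outside a compact set $B$;
\item[(ii)] $\rho$ is locally uniformly integrable for some compact $B$;
\item[(iii)] (L) holds and $\mu(f)<0$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\delta=1$ in the first two cases. Then $M_\rho\le2\|f\|$ under (i), and $M_\rho\le2\|f\|\rho$ under (ii).

Under (iii), let $\ve=-\mu(f)/2$ and $\delta=\ve/\|f\|$. Let $\Lambda$ be the last integer $n\ge1$ at which the event in (L) occurs, with $\Lambda=0$ if there is none. The tail of $\Lambda$ is exponentially small, uniformly over initial points in a compact set. For integers $n>\Lambda$,
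\[
I_n+\delta A_n\le(\mu(f)+2\ve)\int_0^ne^{-\alpha_s}ds=0.
\]
Thus $\sup_tM_t\le2\|f\|(\Lambda+1)$, and (G) holds with any $B$.
\end{proof}

\begin{lemma}\label{lem:E}
Under (E), assumption (R) holds with $S=\supp\mu$, and $\inv=\{c\mu:c>0\}$. If (G) holds too, then $w\equiv\infty$ on $E$ in case (c).
\end{lemma}
\begin{proof}
By (E), $\mu$ is invariant. The function $P_t(\cdot,E\setminus S)$ is lower semicontinuous and has $\mu$-integral zero, so it vanishes on $S$.

Let $\mu(C)>0$ and put $u(x)=\prob^x\{X_n\in C\text{ for infinitely many integers }n\}$. Then $u=P_nu\to\mu(u)$, so $u$ is constant. By martingale convergence the constant is $0$ or $1$, and it is at least $\lim_nP_n(x,C)=\mu(C)$. Hence $u\equiv1$, which proves (R).

If $\nu\in\inv$, Fatou's lemma gives $\nu(K)\ge\nu(E)\mu(K)$ for compact $K$. So $\nu$ is finite, and $\nu=\nu(E)\mu$ by (E).

Suppose that $w(x)<\infty$ for some $x\in E$. By \eqref{eqn:super}, $w(X_t)<\infty$ $\prob^x$-a.s., so $w<\infty$ $\mu$-a.e. Some set $S\cap\{w\le j\}$ then has positive measure and is accessible. By Lemma \ref{lem:locbdd}, $w$ is finite on $S$, so (c) fails.
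\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The assertion about (L) follows from Lemmas \ref{lem:G} and \ref{lem:E}. Assume (D). Condition (T) holds because $\liminf_{t\to\infty}\ell(t)=0$.

Construct $\zeta$ as in Section \ref{sec:cycles}, from any continuous $h:E\to[0,1]$ with compact support and $\mu(h)>0$. For bounded continuous $\phi$ and $\beta\ge0$, put
\[
q^\phi_\beta=\int_0^\infty e^{-\beta t}\big(P_t\phi-\mu(\phi)\big)dt.
\]
By (D) these functions are continuous, and $q_\beta^\phi\to q_0^\phi$ uniformly on compact sets as $\beta\downarrow0$. For $\beta>0$, the strong Markov property gives
\begin{equation}\label{eqn:resolvent}
q^\phi_\beta(x)=\ee^x\Big\{\int_0^\zeta e^{-\beta t}\big(\phi(X_t)-\mu(\phi)\big)dt\Big\}+\ee^x\{e^{-\beta\zeta}q^\phi_\beta(X_\zeta)\}.
\end{equation}
Take $\phi=h$ and let $\beta\downarrow0$. Since $\ee^x\{H_\zeta\}=1$, we obtain
\[
\mu(h)\,\ee^x\{\zeta\}=1+Qq_0^h(x)-q_0^h(x).
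\]
So $\ee^x\{\zeta\}$ is finite and continuous. The functions $\ee^x\{\zeta\wedge T\}$ are continuous by \eqref{eqn:cont}, and Dini's theorem shows that $\zeta$ is locally uniformly integrable. For $B=\supp h$ we have
\[
\rho\le\zeta_{N_1+1}=\sum_{n\ge0}\ind{\zeta_n\le1}\,\zeta\circ\theta_{\zeta_n},\qquad\prob^x\{\zeta_n\le1\}\le\frac1{n!}.
\]
Lemmas \ref{lem:sum} and \ref{lem:G} now give (G).

Since $r\not\equiv0$ on $S$ if and only if $\mu(r)>0$, case (a) occurs exactly when $\mu(r)>0$ or $\mu(f)<0$. Let $\mu(r)=\mu(f)=0$ and $q=q_0^f$. Letting $\beta\downarrow0$ in \eqref{eqn:resolvent} gives $q=F+Qq$ on $S$, for every $h$ allowed in Section \ref{sec:cycles}. By Lemma \ref{lem:wald}, $q$ solves \eqref{eqn:poisson}. So (b) holds if $q$ is bounded from below on $S$.

Conversely, let (b) hold with a function $\tilde q$. By Lemma \ref{lem:rigid}, $\tilde q-q=Q(\tilde q-q)$ on each $S_h$. By Lemma \ref{lem:max}, $\tilde q-q$ is constant on $S$, so $q$ is bounded from below there. All remaining situations belong to case (c), and Lemma \ref{lem:E} gives $w\equiv\infty$.
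\end{proof}

\section{Examples}\label{sec:ex}

In all examples $r\equiv0$.

\medskip\noindent\textbf{Example 1 (Ornstein--Uhlenbeck process with zero mean reward).}
Let $dX_t=-X_tdt+\sqrt2\,dW_t$. Conditions (E) and (D) hold, with $\mu$ the standard normal law. Let $\mu(f)=0$, and define $q$ up to a constant by
\[
q'(x)=e^{x^2/2}\int_x^\infty f(y)e^{-y^2/2}dy=-e^{x^2/2}\int_{-\infty}^xf(y)e^{-y^2/2}dy .
\]
Then $q'$ is bounded and $q''-xq'=-f$. It\^o's formula gives $\int_0^\infty P_tf\,dt=q-\mu(q)$. Write $q'=(f+q'')/x$ and integrate the second term by parts. This yields
\[
q(\pm x)=\int_1^x\frac{f(\pm y)}{y}\,dy+O(1),\qquad x\ge1.
\]
By Corollary \ref{cor:main}, the problem is regular and $w$ is given by \eqref{eqn:formula} if both integrals are bounded from below in $x\ge1$. Otherwise $w\equiv\infty$. For instance, the value is finite for $f=\sin$ and infinite for $f=\arctan$, although both have mean zero.

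\medskip\noindent\textbf{Example 2 (planar Brownian motion).}
Here (R) and (T) hold with $S=\er^2$, and $\inv$ consists of the multiples of Lebesgue measure. There is no invariant probability measure. Let $f$ have compact support, so that (G) holds. Case (a) occurs if $\int f\,dx<0$, and case (c) if $\int f\,dx>0$. If $\int f\,dx=0$, the function
\[
q(x)=-\frac1\pi\int\log|x-y|\,f(y)\,dy
\]
belongs to $\mathcal C_0$ and solves \eqref{eqn:poisson}, so case (b) occurs. For $g(x)=q(x)+e^{-|x|^2}$ we get $w=q+1$ and $\Gamma=\{0\}$. Points are polar, so no finite stopping time is optimal from $x\ne0$, even though $g-q$ attains its maximum.

\medskip\noindent\textbf{Example 3 (case (c) does not force $w\equiv\infty$).}
Let $X_t=x+t\omega$ on the torus $\er^2/\mathbb Z^2$, where $\omega$ has rationally independent coordinates. Then (R) and (G) hold, and $\inv$ consists of the multiples of Lebesgue measure. Choose distinct $k_j\in\mathbb Z^2$ with $0<k_j\cdot\omega\le j^{-2}$, and let
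\[
f(x)=-\sum_{j\ge1}j^{-2}\sin(2\pi k_j\cdot x),\qquad g=0.
\]
The mean of $f$ is zero. A continuous solution of \eqref{eqn:poisson} would have Fourier coefficients of modulus at least $1/(4\pi)$ at every $k_j$, which is impossible. So case (c) occurs. Nevertheless $w(0)=0$, since $\int_0^tf(s\omega)ds\le0$ for all $t$.

\medskip\noindent\textbf{Example 4 (assumption (G) cannot be omitted).}
Let $E=\{0\}\cup\{1/n:n\ge2\}\cup\{1,2,\dots\}\subset\er$, with $0$ absorbing. From the other states the process jumps at rate one. From a positive integer $n$ it moves to $n-1$. From $1/n$, $n\ge2$, it moves to $n$ with probability $1/n$, and to $0$ otherwise. The jump kernel preserves $\mathcal C_0$, so (A1) holds, and (E) holds with $\mu=\delta_0$.

Let $g=0$, and let $f=1$ on the positive integers and $f=-1/2$ elsewhere. Then $\mu(f)<0$, and $w(x)\le\ee^x\{D_{\{0\}}\}\le\max(2,x)$ is finite. Stopping at $D_{\{0\}}$ gives $w(1/n)\ge1/2$, whereas $w(0)=0$. So $w$ is discontinuous. By Markov's inequality, the estimate in (D) holds here with $\ell(t)=1/(1+t)$. Hence the integrability of $\ell$ in Corollary \ref{cor:main} cannot be relaxed to this rate.

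\end{document}
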